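\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Op}{Op}
\DeclareMathOperator{\err}{err}

\title{Offline Markovian Projection: Minimal Reduced Models in Filtering for Open and for Sparse Stochastic Reaction Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The filtering equation of a stochastic reaction network (SRN) grows exponentially with the number of hidden species. Markovian projection reduces this number, but the resulting filter is either inconsistent in general or needs the full model again for each observed trajectory. We ask how small a reduced Markov model can be if it is built offline and reproduces the marginal filter together with the likelihood of the observations. Consider a mass-action network with inflow and outflow of every species, a standard growth condition, and an empty or product Poisson initial state. For almost all rate constants, the answer is the number $d_*$ of essential species, which can be read off the list of reactions. The projection onto these species filters them exactly. No model with exponential tails and fewer hidden species is exact, whatever its propensities, and the smallest model of accuracy $\varepsilon$ has $(\log(1/\varepsilon))^{d_*+o(1)}$ hidden states. The proof transfers the rank of the linear noise approximation to the jump process at low copy numbers. For sparse networks with bounded propensities, in which boundedly many reactions change the observed and target species and these start from known values, we also construct an offline projection whose size does not depend on the number of species. On a fixed horizon it has $\exp(O(\log(1/\varepsilon)/\log\log(1/\varepsilon)))$ hidden states, and this order is optimal in that class.
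\end{abstract}

\section{Introduction}

This paper determines how far the dimension of a filtering problem for a Stochastic Reaction Network (SRN) can be reduced before the data are seen. Some species are observed exactly and continuously in time, and the conditional distribution of a few hidden species is wanted. We look for the smallest Markov model that can replace the network for all observed trajectories at once.

The standard solvers are the Particle Filter (PF) \cite{RY} and the Filtered Finite State Projection (FFSP) \cite{FFSP}. Ben Hammouda, Chupin, M\"unker and Tempone \cite{FMP} combined them with the Markovian Projection (MP) of \cite{Gy,MP} and obtained two filters. Their Unconditional MP (UMP) filter uses a reduced model that is computed once, but it is inconsistent in general. Their Conditional MP (CMP) filter is consistent, but its propensities depend on the observations and are estimated by a PF for the full network. This leaves open when a reduction can be both offline and consistent, and how many species it must keep.

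For linear systems, Kalman's realization theory \cite{Ka} answers the corresponding question, and graph criteria are available for generic coefficients \cite{Lin}. For finite hidden Markov models, the rank of a Hankel matrix bounds the number of states from below \cite{Gi,IAK}, and algebraic reduction algorithms exist \cite{GT}. Related results for quantum filters appear in \cite{GPT,Em}, and Weyl algebras were used to exclude finite-dimensional diffusion filters in \cite{HM}. For SRNs, species lumping \cite{Ca} gives exact reductions that are maximal among partitions of the species, and \cite{BK} gives approximate reductions based on filtering. These results do not bound the number of species of an arbitrary reduced model. The plain rank bound cannot do so, since one species already has infinitely many states. We know of no earlier bound of this kind.

The main contributions are as follows.
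\begin{enumerate}
\item For open mass-action networks with a growth condition, suitable initial data and almost all rates, we find the least number of hidden species of an exact regular reduction (Theorem~\ref{th:main}). Exactness includes the likelihood, and regularity is a mild condition that cannot be omitted. An MP attains the minimum.
\item Under the same assumptions, this number is also the exponent in the size of the best approximate reduction. Thus FFSP on the essential species is optimal among all offline Markov models, up to powers of $\log\log(1/\varepsilon)$.
\item For networks that are not open, we prove the corresponding lower bounds in terms of the rank of the Linear Noise Approximation (LNA) (Theorem~\ref{th:lna}). No large-volume assumption is made on the network.
\item For sparse networks with bounded propensities, boundedly many visible reactions and a known initial visible state, we construct the Block MP filter (Theorem~\ref{th:block}). On a fixed horizon, its error decays faster than every power of its size, uniformly in the dimension. The logarithm of its size has the optimal worst-case order in both the accuracy and the horizon (Theorem~\ref{th:sharp}).
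\end{enumerate}

The rest of the introduction states the problem. Section~\ref{sec:exact} treats mass-action networks, and Section~\ref{sec:block} treats sparse networks. Section~\ref{sec:ex} applies the results to the two benchmarks of \cite{FMP}. The proofs are in the appendices.

\subsection{Stochastic Reaction Networks}

An SRN has species $S_1,\dots,S_d$ and reactions $\alpha_j\to\beta_j$, $j=1,\dots,J$. The vectors $\alpha_j\ne\beta_j$ in $\mathbb{Z}_{\ge0}^d$ are the reactant and product \emph{complexes}. The vector of copy numbers $Z(t)$ has initial law $\mu$ and jumps by $\nu_j=\beta_j-\alpha_j$ with propensity $a_j(Z(t))$. Under mass-action kinetics,
\[
a_j(z)=\theta_j\,(z)_{\alpha_j},\qquad (z)_\alpha=\prod_i z_i(z_i-1)\cdots(z_i-\alpha_i+1),\qquad \theta\in(0,\infty)^J.
\]
We write $|z|=\sum_i z_i$. For mass-action networks we assume the following.
\begin{itemize}
\item[(A1)] There is $w\in[1,\infty)^d$ such that $w\cdot\nu_j\le0$ whenever $|\alpha_j|\ge2$.
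\item[(A2)] The law $\mu$ does not depend on $\theta$, and $\sum_z\mu(z)e^{c|z|}<\infty$ for some $c>0$.
\end{itemize}
Condition (A1) says that higher-order reactions create no mass. The network is \emph{open} if it contains $\emptyset\to S_i$ and $S_i\to\emptyset$ for every $i$.

\subsection{Filtering Problem}

Write $Z=(X,Y)$, where $Y$ collects the $d_Y$ observed species. Let $X'$ be the part of $X$ that is of interest, and put $Z'=(X',Y)$. For $t\in[0,T]$, the marginal filter is
\[
\pi'_y(x',t)=\Prob\big(X'(t)=x'\mid Y_{[0,t]}=y_{[0,t]}\big).
\]
The unnormalized marginal filter $\rho'_y(x',t)$ is the density of $(X'(t),Y_{[0,t]})$ with respect to counting measure on the states and Lebesgue measure on the jump times. It equals $\pi'_y$ times the likelihood of $y$. Up to known factors, it is the quantity that FFSP computes and that the filtered projection of \cite{FMP} preserves.

\subsection{Offline Reduction Problem}

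A \emph{surrogate} is a non-explosive Markov jump process $\tilde Z=(\tilde X,\tilde Y)$ on $\mathbb{Z}_{\ge0}^{k}\times\mathbb{Z}_{\ge0}^{d_Y}$, together with a function $\tilde X'$ of $\tilde X$. Its initial law, reactions and time-dependent propensities are arbitrary, but they may not depend on the observed trajectory. It has $k$ \emph{hidden species}, and its \emph{size} is the number of values that $\tilde X$ can take. Its error is
\[
\err(\tilde Z)=\sup_{t\le T}\TV\big((X'(t),Y_{[0,t]}),\,(\tilde X'(t),\tilde Y_{[0,t]})\big),
\]
where $\TV$ is the total variation distance between the laws. For each $t$, this distance is half the $L^1$ distance between the unnormalized marginal filters. The triangle inequality gives
\begin{equation}\label{eq:filtererr}
\sup_{t\le T}\E\,\TV\big(\pi'_Y(\cdot,t),\tilde\pi'_Y(\cdot,t)\big)\le2\err(\tilde Z),
\end{equation}
where the filter $\tilde\pi'$ of the surrogate is run on the true observations.

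A surrogate is \emph{exact} if its error is zero. It is \emph{regular} if it satisfies at least one of two conditions.
\begin{itemize}
\item[(R1)] There are $C,c>0$ with $\Prob(|\tilde X(t)|>R)\le Ce^{-cR}$ for all $t\le T$ and $R>0$.
\item[(R2)] It has finitely many reactions and a finitely supported initial law, and its propensities are bounded on each finite set of states, uniformly in $t\le T$.
\end{itemize}
Let $N(\varepsilon)$ be the least size of a surrogate, regular or not, with error at most $\varepsilon$. Throughout, $L=\log(1/\varepsilon)$.

\section{The Minimal Exact Markovian Projection Filter}\label{sec:exact}

The MP onto a set $\mathcal K$ of species is the network on $\mathcal K$ with propensities $\E[a_j(Z(t))\mid Z_{\mathcal K}(t)]$. It has the same one-time marginals as $Z_{\mathcal K}$ \cite{MP}. The following definition selects the set that is needed for filtering.

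\begin{definition}[Essential species]\label{def}
\leavevmode
\begin{enumerate}
\item The \emph{relevant} species form the smallest set that contains the observed species and the reactants of every reaction that changes one of its members. The \emph{pruned network} keeps the reactions that change a relevant species and erases their irrelevant products.
\item In the pruned network, call a species a \emph{seed} if it is observed or occurs in a complex of at least two molecules. Let $\mathcal K$ be the smallest set that contains the seeds and the products of every reaction with a reactant in $\mathcal K$.
\item The hidden species in $\mathcal K$ are \emph{essential}, and $d_*$ is their number. The relevant species outside $\mathcal K$ are \emph{feeders}.
\end{enumerate}
\end{definition}

Irrelevant species do not influence the observations, and feeders supply only Poisson noise. They correspond to the unobservable and unreachable parts in Kalman's decomposition. The main theorem says that, generically, nothing else can be removed or merged.

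\begin{theorem}[Minimal offline reduction]\label{th:main}
Consider a mass-action SRN that satisfies (A1) and (A2). Suppose that, under $\mu$, the feeders are independent Poisson variables and are independent of $Z_{\mathcal K}(0)$; for example, $Z(0)=0$. Let $X'$ consist of essential species.
\begin{enumerate}
\item[(i)] For every $\theta$, the MP onto $\mathcal K$ is an exact regular surrogate with $d_*$ hidden species, and $N(\varepsilon)\le CL^{d_*}$ for small $\varepsilon$. The filter of a feeder is a Poisson law that does not depend on the observations.
\item[(ii)] Suppose that the network is open. Then, for Lebesgue-almost every $\theta$, every exact regular surrogate has at least $d_*$ hidden species, and
\[
N(\varepsilon)\ge c\,L^{d_*}(\log L)^{-(d_*+d_Y)}\quad\text{for small }\varepsilon.
\]
In particular, $\log N(\varepsilon)/\log\log(1/\varepsilon)\to d_*$ as $\varepsilon\to0$.
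\end{enumerate}
The constants $c,C>0$ depend on the network, $\theta$, $\mu$ and $T$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The hidden species of a surrogate need not be related to those of the network. The theorem therefore covers lumping, nonlinear changes of variables and artificial memory species. It also decides when the UMP filter is exact.

\begin{corollary}[Exactness of the UMP]
Under the assumptions of Theorem~\ref{th:main}(ii), for almost every $\theta$, the MP onto $(X',Y)$ reproduces the unnormalized marginal filter if and only if $X'$ contains every essential species.
\end{corollary}

\begin{proof}
This MP preserves one-time marginals, so it satisfies (R1) by Lemma~\ref{lem:mom}. Apply the two parts of the theorem.
\end{proof}

\subsection{Lower Bounds for General Networks}

The lower bound comes from the LNA \cite{Ku}. For auxiliary rates $\vartheta\in[0,\infty)^J$, let $x(t)$ solve $\dot x=\sum_j\vartheta_jx^{\alpha_j}\nu_j$ with $x(0)=0$. Let $A(t)$ be the Jacobian of the right-hand side at $x(t)$, and define
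\[
\dot\Phi=A\Phi,\quad\Phi(0)=I,\qquad
\dot\Sigma=A\Sigma+\Sigma A^\top+\sum_j\vartheta_jx^{\alpha_j}\nu_j\nu_j^\top,\quad\Sigma(0)=0.
\]
For observed species $o,o'$, put
\begin{equation}\label{eq:K}
K_{oo'}(s,t)=\big(\Phi(t)\Phi(s)^{-1}\Sigma(s)\big)_{o'o}.
\end{equation}
For $s\le t$, this is the covariance of the observed part of the LNA. Let $r(\vartheta)\le d$ be the rank of the matrix with entries $\partial_s^k\partial_t^lK_{oo'}(0,0)$, rows $(o,k)$ and columns $(o',l)$. The \emph{LNA rank} is $r=\max_\vartheta r(\vartheta)$. It depends only on the list of reactions and the observed set, and any nonzero minor certifies a lower bound on it.

\begin{theorem}[Transfer of the LNA rank]\label{th:lna}
Consider any mass-action SRN that satisfies (A1) and (A2). For almost every $\theta$, every exact regular surrogate has at least $r-d_Y$ hidden species, and
\[
N(\varepsilon)\ge c\,L^{r-d_Y}(\log L)^{-r}\quad\text{for small }\varepsilon.
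\]
Both bounds remain true if the error is replaced by the smaller quantity $\TV(Y_{[0,T]},\tilde Y_{[0,T]})$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:lna}.
\end{proof}

The idea is to measure how fast the Hankel rank grows. We pair past and future moments of $Y$ of degree at most $n$ in a matrix with about $n^r$ rows. Its determinant is a polynomial in $\theta$. Along the large-volume scaling, Wick's formula computes its leading coefficient, which is nonzero. A Remez inequality then bounds the determinant from below at almost every fixed $\theta$. A regular surrogate with $k$ hidden species can pass only about $n^{k+d_Y}$ states from the past to the future at this accuracy.

\begin{remark}[Normalized filters]\label{rem:norm}
Let $\lambda_\eta(t)$ be the conditional mean of the total propensity of the observed jump $\eta$. Let $\tilde\lambda_\eta(t)$ be the same quantity computed by the normalized filter of the surrogate on the true observations. These are the intensities of the two observed processes in their own filtrations. If $\tilde Y(0)$ and $Y(0)$ have the same law, then coupling the processes until their first disagreement gives the classical bound \cite{KL}
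\[
\TV(Y_{[0,T]},\tilde Y_{[0,T]})\le\E\int_0^T\sum_\eta|\lambda_\eta(t)-\tilde\lambda_\eta(t)|\,dt.
\]
The lower bounds therefore also hold for this error. For example, they apply to a surrogate that keeps the reactions of an observed protein and is only required to estimate the conditional mean of its mRNA.
\end{remark}

\begin{remark}[The hypotheses]
Exceptional rates exist, because species with identical rates can be lumped \cite{Ca}. Regularity is also needed. Take the coarsest dyadic partition of $[0,T]$ in which each cell contains at most one jump of $Z$. Let the integer $W$ encode this partition and the values of $Z$ at its nodes. Given $W$, the jump times are independent and have densities on their cells. Hence $(W,X',Y)$ is a time-inhomogeneous Markov process. It is an exact surrogate with one auxiliary species, for every network.
\end{remark}

\section{The Block Markovian Projection Filter}\label{sec:block}

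When $d_*$ is large, one wants bounds that are uniform in the dimension. In this section the kinetics are arbitrary. Two distinct reactions are \emph{neighbours} if one changes a species on which the propensity of the other depends. A reaction is \emph{visible} if it changes $Z'$. Let $\mathcal S(\Lambda,\Delta)$ be the class of SRNs with the following properties.
\begin{itemize}
\item[(B1)] Every propensity is at most $\Lambda$.
\item[(B2)] Every reaction has at most $\Delta$ neighbours, and at most $\Delta$ reactions are visible.
\item[(B3)] $Z'(0)$ is deterministic.
\end{itemize}
The dimension, the remaining initial law and the feedback from $Y$ to $X$ are unrestricted. Put $\tau=\Lambda T$.

We use the graphical construction and short-time percolation argument of Harris \cite{Ha}. Give each reaction a Poisson clock of rate $\Lambda$. Each ring carries an independent uniform mark $U\in(0,1)$, and the reaction fires if $\Lambda U<a_j(Z(t^-))$. Cut $[0,T]$ into $n$ equal blocks. In block $i$, restrict the neighbour graph to the reactions that ring. Let $\mathcal C_i$ be the union of the components that contain a visible reaction, and let $k_i$ be the number of rings in $\mathcal C_i$. The word $\omega_i$ lists the increments of $Z'$ at these rings in time order, including the zero increments. We call $\omega=(\omega_1,\dots,\omega_n)$ the \emph{pattern}. A pattern with more than $n$ letters in total is replaced by the empty pattern. Let $p_\omega$ be the resulting law.

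The \emph{Block MP} draws $\omega$ from $p$ at time zero and keeps a counter $m$ of the letters read. In block $i$, it reads the next letter with propensity
\[
\frac{k_1+\dots+k_i-m}{iT/n-t}
\]
and adds that letter to $\tilde Z'$, which starts at $Z'(0)$. Thus the letters of $\omega_i$ are read at the order statistics of $k_i$ independent uniform times in the block. The hidden state is $(\omega,m)$.

\begin{theorem}[Block Markovian projection]\label{th:block}
For every network in $\mathcal S(\Lambda,\Delta)$ and every $n\ge1$, the Block MP has size at most $(n+1)(4\Delta+4)^n$, and
\[
\err(\tilde Z)\le\TV(Z'_{[0,T]},\tilde Z'_{[0,T]})\le\Big(\frac{16e\Delta\tau}{n}\Big)^n.
\]
Replacing $p$ by the empirical law of $M$ independent patterns adds at most $\frac12\sqrt{(4\Delta+4)^n/M}$ to the expected error.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:block}.
\end{proof}

The filter of this surrogate is explicit. Call $(\omega,m)$ compatible with $y_{[0,t]}$ if the value $m$ is possible in the block containing $t$ and the nonzero $Y$-increments among the first $m$ letters match the observed jumps, block by block. Cut $[0,T]$ at the block ends, the observed jump times and $t$. A compatible state assigns a number $g_I$ of unmatched letters to each resulting interval $I$. Its unnormalized weight is
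\begin{equation}\label{eq:weight}
p_\omega\prod_{i=1}^n k_i!\,(n/T)^{k_i}\prod_I\frac{|I|^{g_I}}{g_I!}.
\end{equation}
If all weights vanish, the output may be arbitrary, and \eqref{eq:filtererr} still holds.

\begin{algorithm}[ht]
\caption{Block MP Filter}
\begin{algorithmic}[1]
\REQUIRE Number of blocks $n$, sample size $M$
\STATE Offline: simulate $M$ unconditional trajectories and tabulate their patterns
\STATE Online: given $y_{[0,t]}$, compute \eqref{eq:weight} for the compatible states
\STATE Sum the weights over the states with the same value of $\tilde X'$, and normalize
\end{algorithmic}
\end{algorithm}

\subsection{Error Analysis}

The size of the Block MP cannot be improved, apart from the constant in the exponent.

\begin{theorem}[Optimal dimension-free size]\label{th:sharp}
Let $\Delta\ge4$, $\tau\ge1$ and $\varepsilon\le1/16$, and put $n_*=\tau+L/\log(e+L/\tau)$. There are $c,C>0$, depending only on $\Delta$, such that
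\[
c\,n_*-C\ \le\sup_{\mathcal S(\Lambda,\Delta)}\log N(\varepsilon)\ \le\ C\,n_*.
\]
The Block MP attains the upper bound.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:block}.
\end{proof}

For fixed $\tau$ and $\Delta$, the algorithm needs $\varepsilon^{-2-o(1)}$ unconditional simulations, once. Each evaluation of the filter then takes $\varepsilon^{-o(1)}$ arithmetic operations, independently of $d$. For comparison, the rate $M^{-1/2}$ in \cite{FMP} calls for order $\varepsilon^{-2}$ full-dimensional particles for each observed trajectory. The separation of offline and online work in filtering appears in \cite{LMR}, and \cite{VA} bounds the memory of related reduced descriptions for Gaussian quantum environments.

\section{Examples}\label{sec:ex}

\subsection{Bistable Gene Expression Network}

The first benchmark of \cite{FMP} has two observed proteins and six hidden species: two mRNAs and four gene states with values in $\{0,1\}$. It satisfies (A1) but is not open. Set all auxiliary rates to zero except mRNA inflow, translation, and the degradation of mRNA and protein. Choose four distinct degradation rates, with each mRNA decaying faster than its protein. The stationary LNA autocovariance of each protein is then a combination of two exponentials with nonzero coefficients. Lemma~\ref{lem:eq}, applied to these four species, gives $r\ge4$.

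Truncating the two mRNA counts gives $N(\varepsilon)\le CL^2$. By Theorem~\ref{th:lna}, for a deterministic initial state and almost all rates, $N(\varepsilon)=L^{2+o(1)}$. No regular surrogate with one hidden species is exact.

\subsection{Linear Cascade}

The second benchmark is $\emptyset\to S_1\to\dots\to S_d$, where every species degrades and $S_d$ is observed. All hidden species are feeders, so $d_*=0$. From the empty state and with the rates of \cite{FMP}, the filter of $S_1$ is exactly Poisson with mean $\frac53(1-e^{-6t})$. The probability of at least eight molecules at $t=5$ is $3.41\times10^{-4}$, which agrees with the reference value computed there.

Adding an inflow for every species leaves $d_*=0$. Adding also the single reaction $S_d\to S_1$ makes every hidden species essential. For almost all rates, an exact regular surrogate then needs all $d-1$ hidden species, although the network is still monomolecular.

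\section{Conclusions}

For open mass-action networks under the assumptions of Theorem~\ref{th:main}, one integer governs both exact and approximate offline reduction, and an MP attains it. For sparse networks in $\mathcal S(\Lambda,\Delta)$, the Block MP gives a consistent offline filter whose size is independent of the dimension.

The lower bounds concern Markov surrogates that reproduce the likelihood, or the normalized quantities of Remark~\ref{rem:norm}. They do not restrict methods that adapt their representation to the data, such as the PF. Three questions remain open: the minimal model for the normalized filter of an arbitrary target alone, a graph criterion for networks that are not open, and the extension to initial laws that depend on $\theta$, such as the stationary law.

\appendix

\section{Proof of Theorem~\ref{th:lna}}\label{app:lna}

We may assume $r\ge1$. Constants may depend on the network, $\theta$, $\mu$ and $T$, but not on $n$, $\delta$ or $\varepsilon$. Let $\cL$ be the generator, $P_s$ the semigroup, and $y_o$ the operator of multiplication by $z_o$. Put $b=\max(1,\max_j|\alpha_j|)$.

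\subsection{Moment bounds}

\begin{lemma}\label{lem:mom}
The process is non-explosive, and $Z^*=\sup_{t\le T}|Z(t)|$ satisfies $\Prob(Z^*>R)\le Ce^{-cR}$. If $s_i\ge0$, $\sum_is_i\le T$ and $p\ge\max(1,\ell+b\sum_ik_i)$ is an integer, then
\begin{equation}\label{eq:word}
\big|\mu(P_{s_1}\cL^{k_1}y_{o_1}\cdots P_{s_\ell}\cL^{k_\ell}y_{o_\ell}1)\big|\le(Cp)^p.
\end{equation}
\end{lemma}

\begin{proof}
Put $V(z)=p+w\cdot z$ and let $0\le q\le p$. A jump multiplies $V^q$ by at most $(1+C/p)^p\le e^C$. By (A1), only reactions with propensity at most $CV$ increase $V$, so $\cL V^q\le CqV^q$. By localization, the process is non-explosive and $e^{-Cqt}V^q(Z(t))$ is a supermartingale. By (A2), $\mu(V^p)\le(Cp)^p$. The maximal inequality gives $\Prob(Z^*>R)\le(Cp/R)^p$. Taking $p=\lfloor cR\rfloor$ with $c$ small proves the tail bound.

Let $\|f\|_q=\sup|f|/V^q$. For $q\le p$ we have
\[
\|P_sf\|_q\le e^{Cps}\|f\|_q,\qquad\|\cL f\|_{q+b}\le C\|f\|_q,\qquad\|y_of\|_{q+1}\le\|f\|_q.
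\]
Multiplying these bounds proves \eqref{eq:word}.
\end{proof}

\subsection{A Hankel matrix with many large singular values}

Define $Q_{o,0}=y_o$ and $Q_{o,k+1}=\cL Q_{o,k}-Q_{o,k}\cL$. Fix $\vartheta$ with $r(\vartheta)=r$. Choose rows $(o_a,k_a)$ and columns $(o'_a,l_a)$, $a=1,\dots,r$, that give an invertible submatrix $G$ of the derivatives of \eqref{eq:K}. Let $k_0\ge1$ bound all $k_a$ and $l_a$. For $\kappa,\lambda\in\mathbb{Z}_{\ge0}^r$ with $|\kappa|,|\lambda|\le n$, put
\[
\mathsf H_n(\theta)_{\kappa\lambda}
=\mu\big(Q_{o_1,k_1}^{\kappa_1}\cdots Q_{o_r,k_r}^{\kappa_r}\,Q_{o'_1,l_1}^{\lambda_1}\cdots Q_{o'_r,l_r}^{\lambda_r}1\big).
\]
This square matrix has $D_n=\binom{n+r}{r}$ rows. Its entries are real polynomials in $\theta$ of degree at most $2k_0n$.

\begin{lemma}\label{lem:rank}
For almost every $\theta$ there is $C_0$ such that, for all large $n$, every matrix whose entries are within $n^{-C_0n}$ of those of $\mathsf H_n(\theta)$ has rank at least $D_n/2$.
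\end{lemma}

\begin{proof}
\emph{Step 1: large-volume scaling.} We use the operator formalism of Doi \cite{Doi}. On polynomials in $z$, define
\[
(\mathsf a_if)(z)=z_if(z-e_i),\qquad(\mathsf b_if)(z)=f(z+e_i)-f(z).
\]
The only nonzero commutators are $[\mathsf b_i,\mathsf a_i]=1$. Moreover,
\[
\cL=\sum_j\theta_j\mathsf a^{\alpha_j}\big((1+\mathsf b)^{\beta_j}-(1+\mathsf b)^{\alpha_j}\big),\qquad y_o=\mathsf a_o(1+\mathsf b_o).
\]
Let $h>0$. For a polynomial $g(x,p)$, obtain $\Op(g)$ by substituting $h\mathsf a$ for $x$ and $\mathsf b$ for $p$, with all factors $\mathsf a$ on the left. The commutation relation gives
\begin{equation}\label{eq:comp}
\Op(f)\Op(g)=\Op\Big(\sum_\gamma\frac{h^{|\gamma|}}{\gamma!}\,\partial_p^\gamma f\,\partial_x^\gamma g\Big).
\end{equation}
Take the rates $\theta_j(h)=\vartheta_jh^{|\alpha_j|-1}$. Then $\cL=h^{-1}\Op(H)$ and $y_o=h^{-1}\Op(\eta_o)$, where
\[
H=\sum_j\vartheta_jx^{\alpha_j}\big((1+p)^{\beta_j}-(1+p)^{\alpha_j}\big),\qquad\eta_o=x_o(1+p_o).
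\]
Let $\chi_t$ be the flow of $\dot x=\partial_pH$, $\dot p=-\partial_xH$. Induction using \eqref{eq:comp} gives
\begin{equation}\label{eq:symbol}
Q_{o,k}=h^{-1}\Op(g_{o,k}+hR_{o,k}),\qquad g_{o,k}=\partial_t^k(\eta_o\circ\chi_t)\big|_{t=0},
\end{equation}
where $R_{o,k}$ is a polynomial in $x,p,h$.

\emph{Step 2: identification of the LNA.} The orbit of the origin is $(x(t),0)$. The linearized flow along it is $\dot{\delta x}=A\,\delta x+E\,\delta p$ and $\dot{\delta p}=-A^\top\delta p$, where
\begin{equation}\label{eq:E}
E=\partial_p^2H=\sum_j\vartheta_jx^{\alpha_j}E_j,\qquad
E_j=\beta_j\beta_j^\top-\diag\beta_j-\alpha_j\alpha_j^\top+\diag\alpha_j.
\end{equation}
Since $A\diag x=\sum_j\vartheta_jx^{\alpha_j}\nu_j\alpha_j^\top$, the matrix $M=\Sigma-\diag x$ solves
\begin{equation}\label{eq:M}
\dot M=AM+MA^\top+E,\qquad M(0)=0.
\end{equation}
It follows that $\delta p(t)=\Phi(t)^{-\top}\delta p(0)$ and $\delta x(t)=\Phi(t)\delta x(0)+M(t)\delta p(t)$. Also $\delta\eta_o=\delta x_o+x_o\,\delta p_o$. Hence, at the origin,
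\[
\partial_x(\eta_o\circ\chi_t)=\Phi(t)^\top e_o,\qquad\partial_p(\eta_o\circ\chi_s)=\Phi(s)^{-1}\Sigma(s)e_o.
\]
Put $u_a=\partial_pg_{o_a,k_a}(0)$ and $v_a=\partial_xg_{o'_a,l_a}(0)$. Comparison with \eqref{eq:K} shows that $u_a\cdot v_{a'}=G_{aa'}$.

\emph{Step 3: the leading coefficient.} Put $\hat{\mathsf a}=\sqrt h\,\mathsf a$ and $\hat{\mathsf b}=\mathsf b/\sqrt h$. These operators have the same commutators as $\mathsf a$ and $\mathsf b$. By \eqref{eq:symbol},
\[
\hat Q_{o,k}:=\sqrt h\,\big(Q_{o,k}-h^{-1}g_{o,k}(0)\big)
=\partial_xg_{o,k}(0)\cdot\hat{\mathsf a}+\partial_pg_{o,k}(0)\cdot\hat{\mathsf b}+\sqrt h\,\hat R_{o,k},
\]
where $\hat R_{o,k}$ is a polynomial in $\hat{\mathsf a},\hat{\mathsf b},\sqrt h$. Define $\hat{\mathsf H}_n$ like $\mathsf H_n$, with $\hat Q$ in place of $Q$. Subtracting scalars from the operators acts on the rows and columns by unitriangular matrices. Therefore
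\begin{equation}\label{eq:scale}
\det\hat{\mathsf H}_n=h^{\sum_\kappa|\kappa|}\det\mathsf H_n(\theta(h)).
\end{equation}

Fix $n$ and let $h\to0$. The number $\mu(\hat{\mathsf a}^\gamma\hat{\mathsf b}^{\gamma'}1)$ vanishes if $\gamma'\ne0$ and equals $h^{|\gamma|/2}\mu((z)_\gamma)$ otherwise. Its limit is $(\xi^\gamma\partial_\xi^{\gamma'}1)(0)$. Thus the limit of $\hat{\mathsf H}_n$ is obtained by dropping the remainders, replacing $(\hat{\mathsf a},\hat{\mathsf b})$ by $(\xi,\partial_\xi)$, and evaluating at $\xi=0$.

In this limit, the operators of column $\lambda$ map $1$ to $\prod_a(v_a\cdot\xi)^{\lambda_a}$ plus a polynomial of lower degree in the forms $v_a\cdot\xi$. For row $\kappa$, move each factor $\xi$ to the left, where it vanishes on evaluation. What remains is $\prod_a(u_a\cdot\partial_\xi)^{\kappa_a}$ plus a polynomial of lower degree in the $u_a\cdot\partial_\xi$. After further unitriangular operations, the limiting entries are therefore
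\[
\prod_a(u_a\cdot\partial_\xi)^{\kappa_a}\prod_a(v_a\cdot\xi)^{\lambda_a}\Big|_{\xi=0}
=\partial_s^\kappa(G^\top s)^\lambda\Big|_{s=0}.
\]
This matrix is $\diag(\kappa!)$ times the matrix of the substitution $s\mapsto G^\top s$ on polynomials of degree at most $n$. Each eigenvalue of the substitution is a product of at most $n$ eigenvalues of $G$. Hence
\[
\big|\lim_{h\to0}\det\hat{\mathsf H}_n\big|\ge c^{nD_n}.
\]
The right-hand side of \eqref{eq:scale} is a Laurent polynomial in $h$ with a finite limit at zero, so it is a polynomial. By the maximum principle, there is a complex $h$ with $|h|=1$ and
\begin{equation}\label{eq:large}
|\det\mathsf H_n(\theta(h))|\ge c^{nD_n},\qquad|\theta_j(h)|=\vartheta_j.
\end{equation}

\emph{Step 4: almost all rates.} Let $\mathcal V=[-R,R]^J$ with an integer $R\ge\max_j\vartheta_j$. Let $f$ be a real polynomial of degree at most $m$. Bernstein's growth inequality \cite{BE}, applied in each variable, bounds $|f|$ on the complex polydisc of radius $R$ by $(1+\sqrt2)^{Jm}\sup_{\mathcal V}|f|$. The Remez inequality of Brudnyi and Ganzburg \cite{BG} states that
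\[
\sup_{\mathcal V}|f|\le\big(4J|\mathcal V|/|\mathcal W|\big)^m\sup_{\mathcal W}|f|
\]
for every measurable $\mathcal W\subset\mathcal V$ of positive measure.

Apply both inequalities to $f=\det\mathsf H_n$ with $m=2k_0nD_n$. Together with \eqref{eq:large}, they show that, for $C$ large and all $n\ge2$,
\[
\big|\{\theta\in\mathcal V:|\det\mathsf H_n(\theta)|\le n^{-CnD_n}\}\big|\le n^{-2}|\mathcal V|.
\]
Apply the Borel--Cantelli lemma for each $R$. For almost every $\theta$, we obtain $|\det\mathsf H_n(\theta)|>n^{-CnD_n}$ for all large $n$.

Expanding the commutators and using \eqref{eq:word} bounds every entry of $\mathsf H_n(\theta)$, and hence every singular value, by $n^{Cn}$. The product of the singular values is $|\det\mathsf H_n(\theta)|$. So at least half of them exceed $n^{-C'n}$ for some $C'$. An entrywise perturbation of size $n^{-C_0n}$ has operator norm at most $D_nn^{-C_0n}$. This is smaller than $n^{-C'n}$ when $C_0$ is large.
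\end{proof}

\subsection{Recovering the matrix from the observations}

\begin{lemma}\label{lem:test}
For large $n$ and $0<\delta\le n^{-2}$, there are functionals $U_\kappa$ of $y_{[0,\delta]}$ and $V_\lambda$ of $y_{[\delta,2\delta]}$, bounded by $\delta^{-Cn}$, such that
\[
\big|\E[U_\kappa(Y)V_\lambda(Y)]-\mathsf H_n(\theta)_{\kappa\lambda}\big|\le\delta^nn^{Cn}.
\]
\end{lemma}

\begin{proof}
Put $m=(2k_0+1)n$. For $\ell\le2n$, observed species $i_1,\dots,i_\ell$ and $0=t_0\le t_1\le\dots\le t_\ell\le2\delta$, let
\[
F(t)=\E\prod_{a=1}^\ell Z_{i_a}(t_a)=\mu(P_{s_1}y_{i_1}\cdots P_{s_\ell}y_{i_\ell}1),\qquad s_a=t_a-t_{a-1}.
\]
Dynkin's formula, applied twice, shows that $\partial_sP_sf=P_s\cL f$ in the norm $\|\cdot\|_{q+2b}$ whenever $\|f\|_q<\infty$. So $F$ is smooth, and each derivative in $s_a$ inserts a factor $\cL$ after $P_{s_a}$. By \eqref{eq:word} with $p=2n+bm$, the $m$th derivative of $u\mapsto F(ut)$ on $[0,1]$ is at most $(2\delta)^m(Cp)^p$ in absolute value. Hence the Taylor polynomial $F_m$ of degree $m-1$ at zero satisfies
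\begin{equation}\label{eq:taylor}
|F-F_m|\le\delta^mn^{Cn}.
\end{equation}
Since $\cL1=0$, the formal Taylor series of $F$ is $\mu\big(\prod_a(e^{t_a\cL}y_{i_a}e^{-t_a\cL})1\big)$. Also $e^{t\cL}y_oe^{-t\cL}=\sum_kt^kQ_{o,k}/k!$. Thus $\mathsf H_n(\theta)_{\kappa\lambda}$ is a derivative at zero of such a polynomial $F_m$, with $|\kappa|$ past variables and $|\lambda|$ future variables. The order of the derivative in each group is at most $k_0n$.

Restrict the $a$th past variable to $[(a-1)\delta/n,a\delta/n]$, and the $a$th future variable to the translate of this interval by $\delta$. The times are then ordered. Each group ranges over a cube $\mathcal B$ of side $\delta/n$ inside some $[0,2\delta]^{\ell'}$.

Let $f$ be a polynomial of total degree at most $m$ in one group. Chebyshev's growth inequality \cite{BE}, applied on lines through the centre of $\mathcal B$, bounds $|f|$ on $[0,2\delta]^{\ell'}$ by $(8n)^m\sup_{\mathcal B}|f|$. By Markov's inequality \cite{BE}, each derivative on the larger cube costs a factor of at most $m^2/\delta$. Therefore
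\[
|\partial^\gamma f(0)|\le\delta^{-k_0n}n^{Cn}\sup_{\mathcal B}|f|\qquad\text{for }|\gamma|\le k_0n.
\]
By the Hahn--Banach and Riesz theorems, this derivative is represented on such polynomials by a signed measure on $\mathcal B$ of total variation at most $\delta^{-k_0n}n^{Cn}$.

Let $U_\kappa$ be the integral of the product of the past coordinates $y_{i_a}(t_a)$ against the measure for row $\kappa$. Define $V_\lambda$ in the same way for column $\lambda$, with $U_0=V_0=1$. The product measure maps $F_m$ to $\mathsf H_n(\theta)_{\kappa\lambda}$. By \eqref{eq:taylor}, the error is at most $\delta^{m-2k_0n}n^{Cn}=\delta^nn^{Cn}$.

Finally, replace each coordinate by its minimum with $1/\delta$. The functionals are now bounded by $\delta^{-Cn}$. By Lemma~\ref{lem:mom} and the Cauchy--Schwarz inequality, the expectation changes by at most
\[
\delta^{-2k_0n}n^{Cn}\,\E\big[(Z^*)^{2n};Z^*>1/\delta\big]\le\delta^{-Cn}e^{-c/\delta}.
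\]
Since $n\le\delta^{-1/2}$, this is at most $\delta^n$ for large $n$.
\end{proof}

\subsection{Counting the states of a surrogate}

Fix $\theta$ as in Lemma~\ref{lem:rank}. We claim that there is $C_1$ with the following property. Let $n\ge C_1$ and $\delta\le n^{-C_1}$. For every surrogate and every set $\mathsf S$ of its states,
\begin{equation}\label{eq:key}
\TV(Y_{[0,T]},\tilde Y_{[0,T]})\le\delta^{C_1n}\ \text{ and }\ \Prob(\tilde Z(\delta)\notin\mathsf S)\le\delta^{C_1n}
\quad\Longrightarrow\quad|\mathsf S|\ge\frac{n^r}{2\,r!}.
\end{equation}
Indeed, the Markov property gives
\[
\E\big[U_\kappa(\tilde Y)V_\lambda(\tilde Y);\tilde Z(\delta)\in\mathsf S\big]
=\sum_{z\in\mathsf S}\E\big[U_\kappa(\tilde Y);\tilde Z(\delta)=z\big]\,\E\big[V_\lambda(\tilde Y)\mid\tilde Z(\delta)=z\big].
\]
This matrix has rank at most $|\mathsf S|$. By Lemma~\ref{lem:test}, its entries are within $3\delta^{(C_1-2C)n}+\delta^nn^{Cn}$ of those of $\mathsf H_n(\theta)$. For large $C_1$, this is at most $n^{-C_0n}$. Lemma~\ref{lem:rank} proves \eqref{eq:key}.

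\emph{Approximate surrogates.} Suppose that a surrogate of size $N$ has $\TV(Y_{[0,T]},\tilde Y_{[0,T]})\le\varepsilon$. Take $n=\lfloor cL/\log L\rfloor$ and $\delta=n^{-C_1}$, with $c$ so small that $2\varepsilon\le\delta^{C_1n}$. Let $\mathsf S$ consist of its states with $|y|\le CL$. For large $C$, Lemma~\ref{lem:mom} gives $\Prob(\tilde Z(\delta)\notin\mathsf S)\le2\varepsilon$. By \eqref{eq:key}, $N(CL+1)^{d_Y}\ge n^r/(2\,r!)$. This is the stated bound.

\emph{Exact surrogates with (R1).} Here $\tilde Y$ has the law of $Y$, so all coordinates have exponential tails. Take $\delta=n^{-C_1}$, and let $\mathsf S$ be a ball of radius $O(n\log n)$. Then \eqref{eq:key} gives $n^r=O((n\log n)^{k+d_Y})$. Hence $k\ge r-d_Y$.

\emph{Exact surrogates with (R2).} Fix $n$ and put $m=\lceil C_1n\rceil$. Let $\mathsf S$ be the set of states that can be reached in at most $m$ jumps. Then $|\mathsf S|=O(n^{k+d_Y})$. The total propensity is bounded on $\mathsf S$, so $\Prob(\tilde Z(\delta)\notin\mathsf S)=O(\delta^{m+1})$ as $\delta\to0$. Thus \eqref{eq:key} applies for small $\delta$. Letting $n\to\infty$ again gives $k\ge r-d_Y$. \qed

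\section{Proof of Theorem~\ref{th:main}}\label{app:main}

Every reaction that changes a relevant species has only relevant reactants. The relevant species therefore evolve as the pruned network. The same holds for their LNA, so pruning does not change \eqref{eq:K}. We work with the pruned network from now on.

\subsection{Proof of part (i)}

A feeder occurs only in complexes of one molecule. It is produced only from $\emptyset$ or from another feeder. Thus feeder molecules are present initially or arrive according to a Poisson point process, and then move independently among the feeder species. Each leaves, if at all, by a reaction whose products lie in $\mathcal K$.

We use the standard argument for infinite-server networks \cite{MW}. Mark each molecule with its whole history, and put $m_i(t)=\E Z_i(t)$. By the marking and mapping theorems, the exit reactions fire as independent Poisson processes. An exit reaction $j$ with reactant $S_i$ has intensity $\theta_jm_i(t)$. These processes are independent of $Z_{\mathcal K}(0)$ and of the clocks of the reactions that involve no feeder. The molecules that are feeders at time $t$ are distinct from those that have left by time $t$. Their counts are therefore Poisson and independent of the path of $Z_{\mathcal K}$ on $[0,t]$. This proves the statement about feeders.

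It also shows that $Z_{\mathcal K}$ is Markov. Its exit reactions have propensities
\[
\theta_jm_i(t)=\E[a_j(Z(t))\mid Z_{\mathcal K}(t)],
\]
and its other propensities are unchanged. Hence $Z_{\mathcal K}$ has the path law of its MP. By Lemma~\ref{lem:mom}, this MP satisfies (R1). Switch off the jumps that would take an essential count above $R=CL$, and move any initial mass outside this box to zero. The resulting surrogate has size at most $(R+1)^{d_*}$ and error at most $\Prob(Z^*>R)\le\varepsilon$.

\subsection{Proof of part (ii)}

By Theorem~\ref{th:lna}, it suffices to prove $r\ge|\mathcal K|=d_*+d_Y$.

\begin{lemma}\label{lem:eq}
Suppose that $x(t)$ converges to an equilibrium whose Jacobian has simple negative eigenvalues $-\lambda_i$, with right and left eigenvectors $\phi_i$ and $\psi_i$. Let $\Sigma_\infty=\lim_{t\to\infty}\Sigma(t)$. Then $r(\vartheta)$ is at least the number of $i$ for which both $\phi_i$ and $\Sigma_\infty\psi_i$ have a nonzero observed entry.
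\end{lemma}

\begin{proof}
Consider the minors of order $r(\vartheta)+1$ of the kernel $K$, with rows $(o,s)$ and columns $(o',t)$. By Taylor expansion, they vanish for times near zero. By analyticity, they vanish for all nonnegative times. They therefore vanish for the kernel
\[
\lim_{u\to\infty}K_{oo'}(s+u,t+u)
=\sum_i\frac{e^{\lambda_is}(\Sigma_\infty\psi_i)_o\;e^{-\lambda_it}(\phi_i)_{o'}}{\psi_i\cdot\phi_i}.
\]
Distinct exponentials are linearly independent, so the rank of this kernel is the number of its nonzero terms.
\end{proof}

\emph{Step 1: choice of rates.} Select one inflow and one outflow for each species, and call the other reactions internal. For positive numbers $v_j$, put
\[
B=\sum_{j\text{ internal}}v_j\nu_j\alpha_j^\top,\qquad E^0=\sum_{j\text{ internal}}v_jE_j,
\]
with $E_j$ as in \eqref{eq:E}. Choose $v$ outside finitely many hyperplanes, so that an entry of $B$ or $E^0$ is nonzero whenever one of its summands is nonzero.

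Let $\bar x$ and $\gamma$ be positive vectors, with distinct $\gamma_i$, and let $\zeta>0$ be small. Give the internal reactions the rates $\zeta v_j/\bar x^{\alpha_j}$. Give the outflows the rates $\gamma_i$, and the inflows the rates $\gamma_i\bar x_i-\zeta\sum_jv_j\nu_{ji}>0$. Then $\bar x$ is an equilibrium, and there
\[
A=-\diag\gamma+\zeta B(\diag\bar x)^{-1},\qquad E=\zeta E^0.
\]
The difference $e=x(t)-\bar x$ solves $\dot e=-(\diag\gamma)e+O(\zeta\|e\|)$ on the Euclidean ball $\|e\|\le\|\bar x\|$. Hence $x(t)\to\bar x$ for small $\zeta$. The eigenvalues $-\lambda_i$ of $A$ are simple and real, and $\lambda_i\to\gamma_i$ as $\zeta\to0$. They and their eigenvectors are analytic in $\zeta$. It remains to verify the two conditions of Lemma~\ref{lem:eq} for each $i\in\mathcal K$.

\emph{Step 2: a path expansion.} Suppose that finitely many analytic functions $f_u(\zeta)$ satisfy $f_i=1$ and
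\[
d_u(\zeta)f_u=\zeta\sum_{u'}f_{u'}W_{u'u},\qquad d_u(0)\ne0,\qquad u\ne i.
\]
Draw an edge $u'\to u$ when $W_{u'u}\ne0$, and let $\ell$ be the distance from $i$ to $u$. Comparing powers of $\zeta$ gives
\begin{equation}\label{eq:path}
f_u=\zeta^\ell\sum_{i=u_0\to\dots\to u_\ell=u}\ \prod_{a=1}^\ell\frac{W_{u_{a-1}u_a}}{d_{u_a}(0)}+O(\zeta^{\ell+1}).
\end{equation}
If there is no path, then $f_u=0$. A shortest path from $i$ is determined by its set of vertices, because its $a$th vertex is at distance $a$. Distinct shortest paths therefore give distinct monomials in the variables $1/d_u(0)$.

Fix $i\in\mathcal K$. We use two copies $k,\bar k$ of each species, with
\[
d_k=\bar x_k(\gamma_k-\lambda_i)\quad(k\ne i),\qquad d_{\bar k}=\bar x_k(\gamma_k+\lambda_i).
\]
At $\zeta=0$, these numbers fill an open set as $(\bar x,\gamma)$ varies. Indeed, for fixed $\gamma_i$ and $k\ne i$, the pair $(d_k,d_{\bar k})$ is an invertible linear function of $(\bar x_k\gamma_k,\bar x_k)$, and $d_{\bar i}=2\bar x_i\gamma_i$. Consequently, a nonzero polynomial in the $1/d_u(0)$ is a nonzero rational function of $(\bar x,\gamma)$.

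\emph{Step 3: the right eigenvector.} Put $f_k=(\phi_i)_k/\bar x_k$, normalized by $f_i=1$. The eigenvalue equation reads $d_kf_k=\zeta\sum_lB_{kl}f_l$ for $k\ne i$. For $l\ne k$, we have $B_{kl}\ne0$ exactly when $S_l$ is a reactant of a reaction that changes $S_k$. Every relevant species has a path of such edges to an observed species $o$. By \eqref{eq:path}, the leading coefficient of $f_o$ is a nonzero rational function of $(\bar x,\gamma)$.

\emph{Step 4: the left eigenvector.} Now put $f_k=(\psi_i)_k$, normalized by $f_i=1$. Put $f_{\bar k}=(M_\infty\psi_i)_k/\bar x_k$, where $M_\infty=\Sigma_\infty-\diag\bar x$. By \eqref{eq:M}, $(\lambda_i-A)M_\infty\psi_i=\zeta E^0\psi_i$. Hence
\begin{align*}
d_kf_k&=\zeta\sum_lf_lB_{lk}\qquad(k\ne i),\\
d_{\bar k}f_{\bar k}&=\zeta\sum_lf_lE^0_{lk}+\zeta\sum_lf_{\bar l}B_{kl},
\end{align*}
and $(\Sigma_\infty\psi_i)_o=\bar x_o(f_o+f_{\bar o})$. We show that this system has a path from $i$ to $o$ or $\bar o$ for some observed $o$.

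If $l\in\mathcal K$ is not a seed, it entered $\mathcal K$ as the product of a reaction with a reactant $k$ that entered earlier. Since $l$ occurs in no complex of two or more molecules, it is the only product and is not a reactant. So $B_{lk}\ne0$, which is an edge $l\to k$. Following such edges from $i$, we reach a seed $a$. If $a$ is observed, we are done.

Otherwise, $a$ occurs in a complex of at least two molecules of some reaction $j$, which we write as $\alpha\to\beta$. Row $a$ of $E_j$ is
\[
\beta_a(\beta-e_a)-\alpha_a(\alpha-e_a),
\]
and at least one of these two terms is nonzero. Suppose that they were equal. Then $\alpha_a,\beta_a\ge1$, and their $a$th entries give $\alpha_a=\beta_a$. This would force $\alpha=\beta$, which is impossible. So there is an edge $a\to\bar k$ for some $k$. Since $k$ is relevant, the path of Step 3 leads from $\bar k$ to some $\bar o$.

The shortest paths from $i$ to $\{o,\bar o\}$ give distinct monomials in \eqref{eq:path}. The leading coefficient of $f_o+f_{\bar o}$ is therefore a nonzero rational function of $(\bar x,\gamma)$.

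Steps 3 and 4 give finitely many nonzero rational functions as $i$ ranges over $\mathcal K$. Choose $(\bar x,\gamma)$ at which none vanishes, and then choose $\zeta$ small. Lemma~\ref{lem:eq} gives $r\ge|\mathcal K|$. \qed

\section{Proofs of Theorems~\ref{th:block} and~\ref{th:sharp}}\label{app:block}

\begin{proof}[Proof of Theorem~\ref{th:block}]
Condition on $Z(0)$, on the number of rings of each reaction in each block, and on the marks. This determines the sets $\mathcal C_i$. In each block, condition also on the order of the rings inside $\mathcal C_i$ and, separately, on the order of the rings outside it. The times of the rings in $\mathcal C_i$ are then uniform order statistics, independently over the blocks.

A reaction that rings outside $\mathcal C_i$ has no neighbour in $\mathcal C_i$. Whether a ring fires is therefore determined by its mark, the state at the start of the block, and the earlier firings in its own group. By induction over the blocks, the conditioning determines all firings, and hence the untruncated pattern. So, given that pattern, the times are still independent uniform order statistics. Every visible ring belongs to some $\mathcal C_i$. The untruncated surrogate thus has exactly the path law of $Z'$, and truncation costs at most $\Prob(\sum_ik_i>n)$.

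We next count the possible sets $\mathcal C_i$ of cardinality $\ell$. Such a set can be found by querying the visible reactions and then the neighbours of each member found, in a fixed order. There are at most $\Delta(\ell+1)$ queries, and $\ell$ answers are positive. The number of sets is at most $\binom{\Delta(\ell+1)}{\ell}\le(2e\Delta)^\ell$.

Put $s=n/(8e\Delta\tau)$. We may assume $s\ge1$, since the claimed bound is otherwise trivial. The number $R$ of rings of one reaction in one block satisfies
\[
\E[s^R;R\ge1]\le e^{s\tau/n}-1\le\frac1{4e\Delta}.
\]
Every member of $\mathcal C_i$ rings at least once, so $\E s^{k_i}\le\sum_{\ell\ge0}2^{-\ell}=2$. The $k_i$ are independent. Hence $\Prob(\sum_ik_i>n)\le(2/s)^n$, which is the stated error.

There are $\binom{2n}{n}\le4^n$ vectors of word lengths with sum at most $n$, and the alphabet has at most $\Delta+1$ letters. This gives at most $(4\Delta+4)^n$ patterns, each with at most $n+1$ counter values. Finally, the empirical law $\hat p$ satisfies $\E\,\TV(\hat p,p)\le\frac12\sum_\omega\sqrt{p_\omega/M}$. The Cauchy--Schwarz inequality completes the proof.
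\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sharp}]
Put $u=L/\tau$. Then $n_*/\tau=1+u/\log(e+u)\ge c\sqrt{e+u}$. For $n=\lceil Cn_*\rceil$ with $C$ large, Theorem~\ref{th:block} gives an error of at most $(e+u)^{-n/2}\le\varepsilon$. This proves the upper bound.

For the lower bound, take $n$ constant hidden species that are independent fair bits. Add a hidden counter $X'$ and an observed species $Y\in\{0,1,2\}$, both starting at zero. At rate $\Lambda$, the counter increases by one and $Y$ moves by $\pm1$ modulo $3$. The sign is given by the bit whose index is the counter modulo $n$. This needs four reactions, so the network lies in $\mathcal S(\Lambda,4)$.

Let $U$ and $V$ be the first $n$ signs in $[0,T/2]$ and in $(T/2,T]$, each taken up to cyclic rotation. Each is undefined if its interval has fewer than $n$ jumps or if the path leaves $\{0,1,2\}$ there. Put $q=\Prob(\mathrm{Poisson}(\tau/2)\ge n)^2$. The matrix of joint probabilities of the defined values of $U$ and $V$ is diagonal. Its trace is $q$, and its entries are at most $qn2^{-n}$.

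For a surrogate of size $N$ and error at most $\varepsilon$, the corresponding matrix has rank at most $3N$, by the Markov property at $T/2$. The two matrices differ by at most $2\varepsilon$ in the entrywise $\ell^1$ norm, which dominates the nuclear norm. The Eckart--Young--Mirsky theorem gives
\[
2\varepsilon\ge q(1-3Nn2^{-n}).
\]
Thus $N\ge2^n/(6n)$ whenever $n\ge1$ and $q\ge4\varepsilon$.

If $L\le8\tau$, take $n=\lfloor\tau/2\rfloor\ge n_*/18-1$. Then $q\ge1/4\ge4\varepsilon$. If $L>8\tau$, take $n=\lfloor L/(4\log(e+u))\rfloor\ge n_*/8-1$. Then
\[
q\ge e^{-\tau}\Big(\frac{\tau}{2n}\Big)^{2n}\ge e^{-\tau-L/2}\ge4\varepsilon.
\]
If either choice gives $n=0$, then $n_*$ is bounded and the claim is trivial.
\end{proof}

\end{document}
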